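\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bV}{\boldsymbol{V}}

\title{A Scalar Equation for Nash Equilibria\\ in Anisotropic Two-Crowd Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two crowds pass through each other, the best walking direction for each of them depends on the direction taken by the other. Cartee and Vladimirsky found conditions under which this game, played at one point with the densities and value function gradients frozen, has a unique pure Nash equilibrium. We give a simpler proof of their result. For continuously differentiable and strictly convex velocity profiles, adding the two first-order conditions produces a single equation for the angle between the crowds, with one root for each equilibrium. For exponential disagreement penalties, the uniqueness criterion then follows from the Lipschitz bounds on $\sin$ and $\arctan$. For these penalties, and within the range of strictly convex profiles, we also prove that the density threshold is sharp.
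\end{abstract}

\noindent\textbf{Key words.} pedestrian dynamics, Hughes' model, anisotropic velocity profiles, Nash equilibrium, aggregative games

\smallskip
\noindent\textbf{AMS subject classifications.} 91A05, 91A10, 49N90, 91D10.

\section{Introduction.}
\label{s:intro}

Continuum descriptions of pedestrian traffic are widely used to study congestion and evacuation; see \cite{BD} for a survey. In the family of models going back to Hughes \cite{Hughes}, the density of each crowd is transported according to
\begin{equation}
\rho_t+\nabla\cdot(\rho\bV)=0,
\end{equation}
and the velocity $\bV$ is selected by pedestrians who want to reach an exit as soon as possible. Jiang et al.\ \cite{Jiang} considered two crowds, $\A$ and $\B$, and multiplied the speed of each by
\begin{equation}
\label{eq:penalty}
f(\psi)=e^{-k(1-\cos\psi)},\qquad k\ge 0,
\end{equation}
where $\psi$ is the angle between their directions of motion. The coefficients are $k^\A=\beta(\rho^\B)^2$ and $k^\B=\beta(\rho^\A)^2$, with $\beta>0$ a model parameter. A variant based on \cite{Hanseler} uses $k^\A=\beta\rho^\B$ and $k^\B=\beta\rho^\A$.

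Cartee and Vladimirsky \cite{CV} observed that such penalties turn the choice of directions at each point into a non-zero-sum game, so that the model needs a unique Nash equilibrium (NE) to specify the velocities. They gave a derivative test for general smooth penalties, and used it to prove that for \eqref{eq:penalty} the NE is unique whenever
\begin{equation}
\label{eq:criterion}
k^\A+k^\B<1.
\end{equation}
Their argument, the only one we know of, has four stages. A curvature computation shows that the best replies are well defined. Implicit differentiation expresses their derivatives through $f$, $f'$ and $f''$. The resulting quotient of trigonometric polynomials is then maximized over $\psi$. Finally, Banach's theorem is applied to the composition of the two best replies.

Our proof does not study best reply maps at all. It shows that, when $k^\A,k^\B\le1$, the equilibria correspond to the real roots of the Kepler-like equation
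\begin{equation}
\label{eq:kepler}
\psi+\arctan(k^\A\sin\psi)+\arctan(k^\B\sin\psi)=\Delta,
\end{equation}
where $\Delta$ is the angle between the directions that the crowds would take without the penalty. The two arctangents have Lipschitz constants $k^\A$ and $k^\B$. Under \eqref{eq:criterion} the left side is therefore increasing, and there is exactly one root. Each payoff is differentiated only once, and existence comes from the intermediate value theorem.

Solving for an aggregate of the players' actions, rather than for the actions themselves, is a classical device in oligopoly theory. It is due to Selten \cite{Selten} and to Szidarovszky and Yakowitz \cite{SY}; see also \cite{CH}. Deducing uniqueness from the sign of a derivative at all equilibria is also familiar there \cite{KM,GS}, as is the connection with the stability of best replies \cite{Hefti}. What we add is the observation that the two-crowd game has this structure, with $\psi$ as the aggregate and with each action determined by the normal to a velocity profile. None of the cited results is used in our proofs.

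We state the game and the results of \cite{CV} precisely in section \ref{s:formulation}. Section \ref{s:directions} treats the choice made by one crowd. In section \ref{s:nash} we derive the scalar equation, recover both the criterion \eqref{eq:criterion} and the general test, and count the equilibria when $k^\A,k^\B\le1<k^\A+k^\B$. Section \ref{s:conclusions} lists what remains outside our scope. An appendix revisits a separate single-crowd criterion from \cite{CV}.

\section{Two-Crowd Formulation.}
\label{s:formulation}

As in \cite[section 4]{CV}, we work at a fixed point and time. The densities are known, and so are the nonzero gradients $\bp$ and $\bq$ of the two crowds' value functions (their minimum times to exit). The crowds choose unit vectors $\bu^\A$ and $\bu^\B$. Up to positive factors that do not depend on these choices, their velocities are $f^\A(\psi)\bu^\A$ and $f^\B(\psi)\bu^\B$, where $\psi$ is the oriented angle from $\bu^\B$ to $\bu^\A$. Throughout, the \emph{penalties} $f^\A$ and $f^\B$ are positive, $2\pi$-periodic and $C^1$. Crowd $\A$ maximizes the projection of its velocity onto $-\bp$, and crowd $\B$ does the same with $-\bq$.

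Let $\theta^\A,\theta^\B\in\Rbb$ be polar angles of $-\bp$ and $-\bq$, and set $\Delta=\theta^\A-\theta^\B$. We write the polar angles of $\bu^\A$ and $\bu^\B$ as $\theta^\A-a$ and $\theta^\B+b$. (Our $a$ has the opposite sign to that in \cite{CV}, which makes the formulas symmetric.) The payoffs to be maximized become
\begin{equation}
\label{eq:game}
J^\A=f^\A(\psi)\cos a,\qquad J^\B=f^\B(\psi)\cos b,\qquad\text{where}\quad \psi=\Delta-a-b.
\end{equation}
An NE is a pair $(a,b)$, taken modulo $2\pi$, in which each angle is a best reply to the other. Only pure strategies are considered. When best replies are unique, we denote them by $\Phi^\A(b)$ and $\Phi^\B(a)$.

The \emph{velocity profile} of a crowd is the curve of velocities available to it once the other crowd has chosen. Up to scaling, rotation and reflection, it is the polar curve $\psi\mapsto f(\psi)e^{i\psi}$ in the complex plane. It is \emph{strictly convex} if each tangent line touches it only once and leaves the rest of it on the inner side.

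The uniqueness theorem of \cite{CV} has two parts.
\begin{enumerate}
\item[\textbf{(I)}] \emph{For the penalties \eqref{eq:penalty} with $k^\A+k^\B<1$, both profiles are strictly convex and the game has exactly one NE for every $\Delta$. Moreover, $\Phi^\A\circ\Phi^\B$ is a contraction.}
\item[\textbf{(II)}] \emph{For any $C^2$ penalties whose profiles have positive curvature, the game has exactly one NE provided $|(\Phi^\A\circ\Phi^\B)'|<1$ everywhere.}
\end{enumerate}

\section{Optimal directions and normal angles.}
\label{s:directions}

Consider one crowd with penalty $f$, and define
\begin{equation}
\label{eq:sigma}
\sigma(\psi)=-\arctan\frac{f'(\psi)}{f(\psi)},\qquad N(\psi)=\psi+\sigma(\psi).
\end{equation}
The outward normal to the profile at $f(\psi)e^{i\psi}$ points along $(f-if')e^{i\psi}$, so $N(\psi)$ is its polar angle.

By \eqref{eq:game}, the crowd has to maximize $f(\nu-a)\cos a$ over $a$, where $\nu\in\Rbb$ is determined by its opponent. A maximizer exists by continuity and periodicity. The maximum is positive, so we may represent every maximizer by an angle $a\in(-\pi/2,\pi/2)$. With $\psi=\nu-a$, the first-order condition reads $\tan a=-f'(\psi)/f(\psi)$. This says that $a=\sigma(\psi)$ or, equivalently, that $N(\psi)=\nu$. If $N$ is strictly increasing, the last equation has at most one solution, which must then be the maximizer. Thus, \emph{for strictly increasing $N$, the best reply is unique and}
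\begin{equation}
\label{eq:reply}
a\ \text{is the best reply}\quad\Longleftrightarrow\quad a=\sigma(\nu-a).
\end{equation}
From here on, best replies are always represented in $(-\pi/2,\pi/2)$.

The hypothesis on $N$ is just the strict convexity of the profile. This is a standard fact, and the argument is short. If $N$ is strictly increasing, \eqref{eq:reply} with $\nu=N(\psi)$ shows that each point of the profile is the only maximizer of the projection onto its own outward normal. That is the definition of strict convexity. Conversely, this property forces two parameters with the same value of $N$ to agree modulo $2\pi$. Since $N(\psi+2\pi)=N(\psi)+2\pi$, they are equal, and the continuous injective function $N$ is strictly increasing.

\section{Nash equilibria.}
\label{s:nash}

Suppose that both profiles are strictly convex. Applying \eqref{eq:reply} with $\nu=\Delta-b$ for crowd $\A$ and $\nu=\Delta-a$ for crowd $\B$, we see that $(a,b)$ is an NE if and only if
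\begin{equation}
\label{eq:system}
a=\sigma^\A(\psi),\qquad b=\sigma^\B(\psi),\qquad \psi+a+b=\Delta
\end{equation}
for some $\psi\in\Rbb$. Substituting the first two equations into the third gives
\begin{equation}
\label{eq:scalar}
\Theta(\psi):=\psi+\sigma^\A(\psi)+\sigma^\B(\psi)=\Delta.
\end{equation}
Each root of \eqref{eq:scalar} determines a solution $(a,b)$ of \eqref{eq:system}, from which it is recovered as $\Delta-a-b$. Since $\Theta$ is continuous and $|\Theta(\psi)-\psi|<\pi$, there is always a root. We have proved the following.

\begin{quote}
\emph{For $C^1$ penalties with strictly convex profiles, the NEs are in one-to-one correspondence with the real roots of \eqref{eq:scalar}. An NE always exists, and it is unique for every $\Delta$ if and only if $\Theta$ is strictly increasing.}
\end{quote}

\subsection{NE for exponential penalties.}
\label{ss:exponential}

For \eqref{eq:penalty} we have $f'/f=-k\sin\psi$. Hence $\sigma(\psi)=\arctan(k\sin\psi)$, and \eqref{eq:scalar} is the equation \eqref{eq:kepler}. For $\psi_1<\psi_2$,
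\begin{equation}
\label{eq:lipschitz}
|\sigma(\psi_2)-\sigma(\psi_1)|\le k\,|\sin\psi_2-\sin\psi_1|,
\qquad
|\sin\psi_2-\sin\psi_1|<\psi_2-\psi_1.
\end{equation}
So $N=\psi+\sigma$ is strictly increasing when $k\le1$, and $\Theta=\psi+\sigma^\A+\sigma^\B$ is strictly increasing when $k^\A+k^\B\le1$. Therefore \emph{both profiles are strictly convex and there is exactly one NE, for all $\bp$ and $\bq$, whenever}
\begin{equation}
\label{eq:closed}
k^\A+k^\B\le1.
\end{equation}
This completes the proof of the uniqueness criterion, and includes the borderline case left out of \eqref{eq:criterion}. In terms of densities, \eqref{eq:closed} reads $(\rho^\A)^2+(\rho^\B)^2\le1/\beta$ for the model of \cite{Jiang}, and $\rho^\A+\rho^\B\le1/\beta$ for its variant.

We did not need the contraction property in (I), but it is useful in computations and follows from the same bound. Let $k^\A+k^\B<1$. If $a_j=\Phi^\A(b_j)$ for $j=1,2$, then \eqref{eq:reply} and \eqref{eq:lipschitz} give
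\[
|a_1-a_2|\le k^\A\bigl(|a_1-a_2|+|b_1-b_2|\bigr).
\]
Thus $\Phi^\A$ has Lipschitz constant at most $k^\A/(1-k^\A)$, and similarly for $\Phi^\B$. The product of the two constants is less than $1$ because $(1-k^\A)(1-k^\B)-k^\A k^\B=1-k^\A-k^\B>0$. This proves all of (I).

\subsection{The derivative test for general penalties.}
\label{ss:general}

For a $C^2$ penalty, $N'=(f^2+2f'^2-ff'')/(f^2+f'^2)$. The numerator is the curvature expression in \cite[(3.4)]{CV}, and positive curvature means that $N'>0$. Assume this for both crowds.\footnote{The formula for $d\Phi^\A/db$ in \cite{CV} has this expression as its denominator, so the assumption is implicit there. If the profiles are merely strictly convex and $T=\Phi^\A\circ\Phi^\B$ is assumed differentiable with $|T'|<1$, the conclusion of (II) still holds: an NE exists by \eqref{eq:scalar}, and the increasing function $a-T(a)$ has at most one zero.} By \eqref{eq:reply}, the best replies are explicit:
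\[
\Phi^\A(b)=\Delta-b-(N^\A)^{-1}(\Delta-b),\qquad
\Phi^\B(a)=\Delta-a-(N^\B)^{-1}(\Delta-a).
\]
At an NE both inverse functions take the same value $\psi$. Writing $n^\A=(N^\A)'(\psi)$ and $n^\B=(N^\B)'(\psi)$, we have $\Theta'(\psi)=n^\A+n^\B-1$, and so
\begin{equation}
\label{eq:identity}
(\Phi^\A\circ\Phi^\B)'(a)=\Bigl(\frac1{n^\A}-1\Bigr)\Bigl(\frac1{n^\B}-1\Bigr)=1-\frac{\Theta'(\psi)}{n^\A n^\B}.
\end{equation}
Under the hypothesis of (II), it follows that $\Theta'>0$ at every root of \eqref{eq:scalar}. The roots are then isolated, and $\Theta$ would have to cross the level $\Delta$ upward at two consecutive roots if there were more than one. This is impossible for a continuous function, which proves (II). We used only the one-sided bound $(\Phi^\A\circ\Phi^\B)'<1$, and only at the equilibria.

\subsection{Sharpness and examples.}
\label{ss:examples}

We return to the penalties \eqref{eq:penalty}. Since $N'(\pi)=1-k$, the profile is strictly convex exactly when $k\le1$. It was observed numerically in \cite{CV} that multiple NEs appear when the profiles are convex but $k^\A+k^\B>1$. Equation \eqref{eq:kepler} proves this and gives their number.

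Suppose that $k^\A,k^\B\le1<k^\A+k^\B$. The derivative
\[
\Theta'(\psi)=1+\frac{k^\A\cos\psi}{1+(k^\A\sin\psi)^2}+\frac{k^\B\cos\psi}{1+(k^\B\sin\psi)^2}
\]
is at least $1$ on $[0,\pi/2]$. On $[\pi/2,\pi]$ it decreases strictly to $1-k^\A-k^\B<0$, because $|\cos\psi|$ grows there while both denominators shrink. So it has one zero $\psi_*$ in $(0,\pi)$. Set $\delta=\Theta(\psi_*)-\pi$. Then $0<\delta<\pi$, since $\Theta(\pi)=\pi$ and $\Theta(\psi)<\psi+\pi$.

By the symmetry $\Theta(2\pi-\psi)=2\pi-\Theta(\psi)$, as $\psi$ runs over $[0,2\pi]$ the function $\Theta$ rises from $0$ to $\pi+\delta$, falls to $\pi-\delta$, and rises to $2\pi$. Also $\Theta(\psi+2\pi)=\Theta(\psi)+2\pi$, so for $\Delta\in[0,2\pi)$ there are no roots outside $[0,2\pi)$. For such $\Delta$ we conclude that
\begin{equation}
\label{eq:count}
\text{the number of NEs}=
\begin{cases}
1, & |\Delta-\pi|>\delta,\\
2, & |\Delta-\pi|=\delta,\\
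3, & |\Delta-\pi|<\delta.
\end{cases}
\end{equation}
In particular, \emph{for exponential penalties with strictly convex profiles, \eqref{eq:closed} is necessary and sufficient for the NE to be unique for all $\bp$ and $\bq$.}

\subsubsection*{Example 1}
Take $\beta=0.5$ and $\rho^\A=\rho^\B=1.2$ in the model of \cite{Jiang}, so that $k^\A=k^\B=0.72$. Then $\delta\approx0.172$, and there are three NEs once the angle between $\bp$ and $\bq$ exceeds about $170.1^\circ$. This is close to the value of $171^\circ$ found experimentally in \cite{CV}.

\subsubsection*{Example 2}
The second example in \cite[section 4.2]{CV} has $k^\A=k^\B\approx0.979$, $\theta^\A=21\pi/20$ and $\theta^\B=-\pi/40$. Here $\Delta-\pi\approx0.236$, while $\delta\ge\Theta(\pi-0.7)-\pi>0.42$. By \eqref{eq:count} there are three NEs, with $\psi\approx1.874$, $2.879$ and $4.908$. The corresponding polar angles of $(\bu^\A,\bu^\B)$ are approximately
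\[
(2.547,\ 0.673),\qquad(3.049,\ 0.171),\qquad(4.064,\ 5.439).
\]
Only the first and the last are reported in \cite{CV}. At the middle root $\Theta'<0$, so by \eqref{eq:identity} this NE repels the best reply iteration and is easy to miss numerically.

\section{Conclusions.}
\label{s:conclusions}

For $C^1$ penalties with strictly convex velocity profiles, we have reduced the pointwise two-crowd game to one equation for the angle between the crowds. With exponential penalties, the convexity of a profile and the uniqueness of the NE both follow from the single estimate \eqref{eq:lipschitz}, applied to one crowd and to two crowds respectively.

Like the theorem it reproves, our analysis takes the densities and gradients as given. It does not establish the well-posedness of the coupled PDE system, and it does not cover profiles with corners. It would be interesting to know whether a similar reduction applies to the games produced by semi-Lagrangian discretizations, for which uniqueness is posed as a question in \cite{CV}.

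\appendix
\section{Intra-Crowd Convexity via the Normal Angle}

The remaining consistency criterion in \cite{CV} concerns a single crowd in the non-local model of \cite{CPT}. It is independent of the results above. We include it for completeness, with the integral from \cite[Appendix A]{CV} in complex notation and the normal angle in place of a curvature computation.

A pedestrian at the origin chooses a direction $e^{i\theta}$ and senses the sector of radius $R$ and opening $\alpha\in(0,\pi)$ around it. As in \cite{CV}, we assume that the interaction kernel is $-F\x/|\x|^2$ with $F>0$ and no cutoff, that the sensing disk lies inside the domain, and that the density on it is $\rho_0+\rho_x x$ with $\rho_x\ge0$. The velocity is then
\[
v(\theta)=e^{i\theta}-F\int_{\theta-\alpha/2}^{\theta+\alpha/2}\!\int_0^R e^{i\gamma}(\rho_0+\rho_x r\cos\gamma)\,dr\,d\gamma
=C_1e^{i\theta}-\tfrac14\bigl(C_3+C_2e^{2i\theta}\bigr),
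\]
where $C_1=1-2F\rho_0R\sin(\alpha/2)$, $C_2=F\rho_xR^2\sin\alpha$ and $C_3=F\rho_xR^2\alpha$.

Suppose that $\alpha\ge3\sin\alpha$ and that $v(\theta)$ always has a positive component along $e^{i\theta}$. Taking $\theta=0$ gives $C_1>(C_2+C_3)/4\ge C_2\ge0$. The normal to the profile is therefore
\[
-iv'(\theta)=C_1e^{i\theta}(1-z),\qquad z=\frac{C_2}{2C_1}e^{i\theta},\qquad |z|<\frac12.
\]
Its angle $\theta+\arg(1-z)$ has derivative $1-\operatorname{Re}\frac{z}{1-z}>0$ and gains exactly $2\pi$ over one period. The projection of $v$ onto any direction thus has just two critical points, its maximum and its minimum. Under these assumptions the profile is strictly convex and the optimal direction is unique.

\end{document}
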